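# Best possible guarantees for clauses with and without negations in MAX SAT with cardinality constraint

Claude

*Autonomous unpublished manuscript*

Sviridenko approximated MAX SAT with at most $P$ true variables within $1-e^{-1}$, and Feige showed that the clauses without negations already prevent a better ratio. We determine how much more can be guaranteed on the other clauses. Suppose that an algorithm must match every feasible assignment, with clauses without negations counted at rate $\alpha\le 1-e^{-1}$ and the other clauses at rate $\beta$. Unless $NP=RP$, the threshold for $\beta$ is $1-\alpha/e$ when $\alpha\le 1/2$, and is given by $(1-\alpha)(1-\beta)=1/(4e)$ when $\alpha\ge1/2$. A randomized polynomial time algorithm attains the whole curve within a factor $1-\varepsilon$, for every fixed $\varepsilon>0$. At $\alpha=1-e^{-1}$ the threshold is exactly $3/4$.

## 1 Introduction

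In cardinality constrained MAX SAT (CC-MAX SAT) we are given clauses $C_1,\dots,C_m$ of arbitrary length over Boolean variables $x_1,\dots,x_n$, weights $w_j\ge0$, and an integer $P$. An assignment is *feasible* if it has at most $P$ true variables, and we seek one that satisfies the largest weight. Call a clause *positive* if it contains no negation. For an assignment $x$, let $W^+(x)$ be the weight of the satisfied positive clauses and $W^-(x)$ the weight of the other satisfied clauses.

Sviridenko [16] gave a $(1-e^{-1})$-approximation algorithm based on linear programming. By a theorem of Feige [8], this ratio is optimal unless $\mathrm P=\mathrm{NP}$. Better ratios are known for short clauses [1, 5, 14], with hardness results in [3], and for positive clauses when $P/n$ is a constant [9]. Without the cardinality constraint the exact threshold is unknown, although it is below $7/8$ under the Unique Games Conjecture [6].

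Feige's instances have only positive clauses, whereas most of the analysis in [16] concerns negations. His theorem does not tell us how far that part can be improved. We say that an algorithm has *guarantee* $(\alpha,\beta)$ if it returns a feasible assignment of expected weight at least
$$\alpha W^+(x)+\beta W^-(x)\quad\text{for every feasible }x.$$
Guarantees with two coefficients are familiar from submodular maximization [17]. The theorem of [16] gives $(1-e^{-1},1-e^{-1})$, and the all-false assignment gives $(0,1)$. On the negative side, [8] gives $\alpha\le1-e^{-1}$. Håstad's theorem [12], after the variables are complemented at random, gives $\beta\le1-\alpha/7$.

We show that, unless $NP=RP$, the boundary of the achievable region is
$$\beta^*(\alpha)=\begin{cases}1-\dfrac{\alpha}{e},&0\le\alpha\le \dfrac12,\\[2mm] 1-\dfrac1{4e(1-\alpha)},&\dfrac12\le\alpha\le1-\dfrac1e.\end{cases}\tag{1}$$
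Theorem 1 attains this curve within a factor $1-\varepsilon$, and Theorem 2 excludes every point beyond it. In particular, consider instances in which a feasible assignment satisfies all clauses and a fraction $\mu$ of the weight lies on clauses with negations. Their approximation threshold is
$$R(\mu)=\max_\alpha\,\bigl((1-\mu)\alpha+\mu\beta^*(\alpha)\bigr)=\begin{cases}(1-\mu)(1-e^{-1})+\frac34\mu,&\mu\le\frac4{4+e},\\[1mm] 1-\sqrt{\mu(1-\mu)/e},&\frac4{4+e}\le\mu\le\frac e{1+e},\\[1mm] \mu,&\mu\ge\frac e{1+e}.\end{cases}\tag{2}$$
Thus for $\mu\ge e/(1+e)\approx0.731$ it is NP-hard to beat the all-false assignment by any constant. The linear program of [16] reaches the endpoint $(1-e^{-1},3/4)$, but it cannot reach the curve for $0<\alpha\le0.57$ (Section 5). We therefore use a semidefinite program.

The algorithm draws on nonlinear rounding functions [10], hyperplane rounding [11], and the conditioning technique of [4, 14]. The reduction couples Feige's partition systems with biased long codes [7]. It also groups questions into tuples, in the spirit of fortification [13].

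## 2 Semidefinite relaxation and approximation algorithm

The points of (1) with $\alpha\ge1/2$ are
$$\alpha=1-\frac1{2t},\qquad \beta=1-\eta,\qquad \eta=\frac t{2e},\qquad 1\le t\le \frac e2.$$
Fix such a point, and note that $\alpha\le e\eta<1$. Let $OPT$ be the maximum of $\alpha W^+(x)+\beta W^-(x)$ over feasible $x$. After deleting tautologies and repeated literals, we may assume that no variable occurs twice in a clause.

Regard a literal as the polynomial $x_i$ or $1-x_i$, and let a 0-1 variable $z_j$ indicate that $C_j$ is satisfied. The following polynomials are nonnegative at every feasible assignment:
$$P-\sum_i x_i,\qquad z_j,\qquad 1-z_j,\qquad LL'\ \text{ for any literals }L,L',\tag{3}$$
$$\sum_{L\in C_j}L-z_j,\tag{4}$$
$$\sum_{L\in C_j}L-L'L''-z_j\quad\text{for distinct }L',L''\in C_j.\tag{5}$$

Fix a small constant $\delta>0$ and let $d=\lceil\delta^{-2}\rceil$. The unknown of the relaxation is a linear functional $\tilde E$ on polynomials of degree at most $d+2$, taken modulo $x_i^2=x_i$ and $z_j^2=z_j$. We require $\tilde E1=1$ and $\tilde E[Jg]\ge0$ whenever $J$ is a product of at most $d$ literals and $g$ is one of (3)–(5) or the square of an affine function of $x$. We maximize
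$$\alpha\sum_{C_j\text{ positive}}w_j\tilde Ez_j+\beta\sum_{C_j\text{ not positive}}w_j\tilde Ez_j.\tag{6}$$
This semidefinite program has polynomial size and value at least $OPT$. As usual, we ignore numerical errors that can be made arbitrarily small.

*Conditioning* on a literal $L$ replaces $\tilde E$ by $g\mapsto\tilde E[Lg]/\tilde EL$. This preserves the constraints with $d-1$ in place of $d$.

The *value* of a literal $L$ is $\tilde EL$. Write
$$y_i=\tilde Ex_i,\qquad \Gamma_{ik}=\tilde E[x_ix_k]-y_iy_k,\qquad \sigma_i=\sqrt{y_i(1-y_i)}.$$
The matrix $\Gamma$ is positive semidefinite. On $[0,1]$ define
$$f(y)=\min\{y,\eta e^y\},\qquad T(y)=f(y)/y,\qquad T(0)=1.$$
The function $f$ is increasing and $T$ is nonincreasing.

A variable is *large* if $f(y_i)<y_i$. This implies $y_i>0.23$, and it holds whenever $y_i\ge1/2$. A variable or literal is *medium* if its value lies in $[1/3,2/3]$. If $x_i$ is both large and medium, put
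$$a_i=\sqrt{\tfrac23\left(\min\{y_i,1-y_i\}-\tfrac13\right)}.$$
Otherwise put $a_i=0$. Since $(1-2v)(1-v)\ge0$ for $v=\min\{y_i,1-y_i\}$, we have
$$a_i\le\tfrac23\min\{y_i,1-y_i\}\le\tfrac23\sigma_i.\tag{7}$$

If $P\le1/\delta$, we solve the instance by enumeration. Otherwise we construct the set $S$ of true variables as follows.

1. Solve the relaxation.
2. Repeat the following at most $d$ times. If some medium $x_i$ has $\sum_k\Gamma_{ik}^2>\delta P$, condition on $x_i$ with probability $y_i$ and on $\bar x_i$ otherwise. From now on $\tilde E$ denotes the resulting functional.
3. Use one of two modes.
   - *Independent mode, with probability $2/5$.* Put each $i$ into $S$ independently with probability $f(y_i)$.
   - *Threshold mode, with probability $3/5$.* Let $\xi_i=\pm1$ be the signs of a centered Gaussian vector with covariance $\Gamma$. Given $\xi$, put each $i$ into a set $A$ independently with probability $y_i+a_i\xi_i$. Draw $\theta$ uniformly from $[0,1]$, and let $S=\{i\in A:\theta\le T(y_i)\}$.
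4. While $|S|>P$, delete an element whose removal loses the least weight.

## 3 Analysis of the algorithm

### 3.1 Preliminaries

In this subsection $\tilde E$ is fixed and $S$ is the set produced by Step 3. In both modes $Pr(i\in S)=f(y_i)$. If $a_i=0$, the event $i\in A$ is independent of all other choices.

Suppose that $i\ne k$ and $a_ia_k\ne0$. By [11], the events $i\in A$ and $k\in A$ have covariance $a_ia_kr$, where
$$r=\frac2\pi\arcsin\rho\le0.122+0.878\rho,\qquad \rho=\frac{\Gamma_{ik}}{\sigma_i\sigma_k}.\tag{8}$$
By (7), their covariance always lies between $0$ and $\Gamma_{ik}$.

**Lemma 1** *Let $L,L'$ be literals on distinct variables, with values $\ell,\ell'$, and let $u=\tilde E[(1-L)L']$. Under the assignment $A$,*
$$Pr(L\text{ false},\ L'\text{ true})\ge\min\{(1-\ell)\ell',u\}\ge(1-\ell)u.$$
*If $L$ is medium and $U$ is the probability, given $\xi$, that $L$ is false under $A$, then $EU^3\le8/27$.*

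*Proof.* The first claim follows from the covariance bound and $0\le u\le\ell'$. For the second, $U=1-\ell\pm a$ with a fair sign and $a^2\le\frac23(\ell-\frac13)$. Hence
$$EU^3=(1-\ell)^3+3a^2(1-\ell)\le\tfrac8{27}-\left(\ell-\tfrac13\right)^3.\qquad\square$$

**Lemma 2** *If $s,u_1,\dots,u_k\in[0,1]$ and $\sum_i u_i\ge s$, then*
$$\tfrac35\prod_i(1-u_i)+\tfrac25\prod_i(1-f(u_i))\le e^{-s}.$$

*Proof.* We may assume that all $u_i>0$ and $\sum u_i=s$. Apply the arithmetic-geometric mean inequality with weights $u_i/s$ to each product, and then use the concavity of $v\mapsto v^s$. It remains to prove
$$\tfrac35(1-u)^{1/u}+\tfrac25(1-f(u))^{1/u}\le e^{-1}\qquad(0<u\le1).$$
This is clear if $f(u)=u$. Otherwise $f(u)\ge e^{u-1}/2$.

Comparing the power series of the logarithms gives $(1-u)^{1/u}\le(1-u/2)/e$. The convex function $-\ln(1-e^{u-1}/2)$ lies above its tangent at $1/2$, and hence above $0.1437+0.435u$. Also $\ln(1+3u/4)\ge0.559u$ by concavity. Therefore
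$$-\frac{\ln(1-f(u))}u+\ln\left(1+\frac{3u}4\right)\ge0.435+2\sqrt{0.1437\cdot0.559}>1.$$
Thus $(1-f(u))^{1/u}\le(1+3u/4)/e$. The weighted average of the two bounds is $1/e$. $\square$

The next lemma is where the semidefinite program gains over linear programming.

**Lemma 3** *Let $x_1,x_2$ be large and let $q=\tilde E[(1-x_1)(1-x_2)]$. Then*
$$Pr(1\in S\text{ or }2\in S)\ge\alpha-(1-\alpha)q.$$

*Proof.* Assume that $y_1\ge y_2$, and put $c=e^{y_1+y_2-1}/5$. The probability, divided by $\eta$, equals
$$e^{y_1}(1-0.6y_2)+e^{y_2}-tc+G,\qquad G=-0.6\,\frac{e^{y_1}}{y_1}\,a_1a_2r,$$
where $G=0$ if $a_1a_2=0$. Since $t\le e/2$, we have
$$\frac\alpha\eta=e-\frac{e(t-1)^2}{t^2}\le e-\frac4e(t-1)^2,\qquad\frac{1-\alpha}\eta=\frac e{t^2}\ge\frac4e.$$
Moreover $c(t-1)-\frac4e(t-1)^2\le ec^2/16$. So it suffices to prove
$$K+G+\frac4eq\ge e,\qquad K=K(y_1,y_2)=e^{y_1}(1-0.6y_2)+e^{y_2}-c-\frac{ec^2}{16}.\tag{9}$$
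Put
$$y=\min\{y_2,1-y_1\},\quad D=\max\{0,y-\tfrac13\},\quad \Delta=|y_1+y_2-1|,\quad q_0=\max\{0,1-y_1-y_2\}.$$
Then $y\le1/2$, and $q\ge q_0$ by (3). We first show that
$$G+\frac4e(q-q_0)\ge D\,(0.88-2.31\Delta).\tag{10}$$

If $y<1/3$, then $G=D=0$. Otherwise both variables are medium and $\Delta\le1/3$. Let $\rho_0$ be the correlation of two bits with means $y_1,y_2$ that are both zero with probability $q_0$. Then $\rho-\rho_0=(q-q_0)/(\sigma_1\sigma_2)$. We have $e^{y_1}/y_1\le3e^{1/3}$ and $0.6\cdot3e^{1/3}\cdot\frac49\cdot0.878<4/e$. By (7) and (8), the left side of (10) is therefore at least
$$0.6\,\frac{e^{y_1}}{y_1}\,a_1a_2\,(-0.122-0.878\rho_0).$$
The sum of the two bits has variance at most $\Delta$ and at least $2\sigma_1\sigma_2(1+\rho_0)$. As $\sigma_1\sigma_2\ge2/9$, we get $1+\rho_0\le9\Delta/4$. The last factor is thus at least $0.756-1.9755\Delta>0$. Now $e^{y_1}/y_1\ge\frac32e^{2/3}$ and $a_1a_2\ge\frac23D$ give (10).

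Next let
$$b(y)=e^{1-y}(1-0.6y),\qquad h(y)=b(y)+e^y,\qquad\kappa=\tfrac15+\tfrac e{400},$$
so that $K(1-y,y)=h(y)-\kappa$. Both $b$ and $h$ are convex. We have $h(0.42)>2.857$ and $-0.89<h'(0.42)<-0.88$. The tangent at $0.42$ gives
$$h(y)+0.88D>2.93>e+\kappa\qquad(0\le y\le1/2).\tag{11}$$
We finish in three cases.

*Suppose that $y_1+y_2\le1$.* Then $y_2=y$, $y_1=1-y-\Delta$ and $q_0=\Delta$. By (10) and $e^{-\Delta}\ge1-\Delta$,
$$K+G+\frac4eq+\kappa\ \ge\ h(y)+0.88D+\Delta\left(\frac4e+\frac15-b(y)-2.31D\right).$$
On $[1/3,1/2]$ the expression in parentheses is concave in $y$ and positive at both ends, so (11) applies. For $y<1/3$ the right side is linear in $\Delta\in[0,1]$. At $\Delta=0$ it exceeds $2.93$ by (11). At $\Delta=1$ it equals $e^y+4/e+1/5$, which exceeds $2.93$ because $y>0.23$.

*Suppose that $y_1+y_2\ge1$ and $y_1\le2/3$.* Then $y_1=1-y$, $y_2=y+\Delta$ and $\Delta\le1/3$. Hence
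$$K-K(1-y,y)=(e^\Delta-1)\left(e^y-\frac15-\frac{e(e^\Delta+1)}{400}\right)-0.6\Delta e^{1-y}\ge\Delta\left(e^y-0.217-0.6e^{1-y}\right).$$
The last factor is positive at $y=1/3$ and has derivative at least $2\sqrt{0.6e}>2.31$. It is therefore at least $2.31D$, and (9) follows from (10) and (11). Taking $y=1/3$ also shows that $K(2/3,v)\ge e$ for all $v\in[1/3,2/3]$.

*Suppose that $y_1+y_2\ge1$ and $y_1>2/3$.* Here $G=0$. The derivative of $K$ in the direction $(1,1)$ is
$$e^{y_1}(0.4-0.6y_2)+e^{y_2}-2c-\frac{ec^2}4\ \ge\ (-0.3+1-0.48)\,e^{y_2}>0.$$
Decrease both arguments at the same rate until $y_1=2/3$ or $y_1+y_2=1$. At that point $K\ge e$, by the previous case or by (11). $\square$

**Lemma 4** *The set $S$ contains at least one of any three large variables with probability at least $\alpha$.*

*Proof.* Given the mode, $\theta$ and $\xi$, the variables are rounded independently. For a large variable of value $y$, let $V$ be its conditional probability of being false. By Hölder's inequality it suffices to show that $EV^3\le1-\alpha$. Define $U$ as in Lemma 1, and let $\varphi=e^{y-1}/2$. Then
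$$EV^3=\tfrac35(1-\eta Q)+\tfrac25(1-t\varphi)^3,\qquad Q=\frac{e^y}y\,(1-EU^3).$$

If the variable is not medium, then $Q=e^y(3-3y+y^2)$. This decreases on $[0,1]$, so $Q\ge e$. Jensen's inequality gives $(1-t\varphi)^3\le1-\eta Q$. Hence $EV^3\le1-e\eta\le1-\alpha$.

If the variable is medium, then $\varphi>1/4$, so $t(1-t\varphi)^3\le(1-\varphi)^3$. Also $t(1-\eta Q)=t(1-tQ/(2e))\le e/(2Q)$. Thus
$$t\,EV^3\le0.3e/Q+0.4(1-\varphi)^3,$$
and we need the right side to be at most $1/2$.

For $y\le1/2$, Lemma 1 bounds it by $0.427ye^{1-y}+0.4(1-\varphi)^3$. The derivatives of these two terms exceed $0.35$ and $-0.18$, respectively. So the bound is largest at $y=1/2$, where it is below $0.49$.

For $y\ge1/2$ we have
$$Q=e^y(3-3y+y^2)-\frac{2e^y(1-y)(2/3-y)}y\ge\frac{13}9e^{2/3}-\frac{\sqrt e}3>2.26.$$
The right side is then below $0.361+0.136<1/2$. $\square$

### 3.2 Evaluation of expectation

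**Theorem 1** *For all fixed $\alpha\in[0,1-e^{-1}]$ and $\varepsilon>0$, CC-MAX SAT has a randomized polynomial time algorithm with guarantee $((1-\varepsilon)\alpha,\,(1-\varepsilon)\beta^*(\alpha))$.*

*Proof.* For $\alpha<1/2$, run the algorithm for $1/2$ with probability $2\alpha$, and otherwise set all variables false. This reduces the theorem to $\alpha\ge1/2$.

Fix the outcome of Step 2 and a clause $C_j$, and write $z=\tilde Ez_j$. We show that Step 3 satisfies $C_j$ with probability at least $\alpha z$ if it is positive, and at least $\beta z$ otherwise.

**Positive clauses.** If $C_j$ has at least three large variables, apply Lemma 4. Otherwise let $\Lambda$ be the probability that $S$ contains a large variable of $C_j$, and let $s$ be the total value of its other variables. Each of those enters $S$ with probability $y_i$, independently of everything else. So $C_j$ is satisfied with probability at least $1-(1-\Lambda)e^{-s}$. If there is no large variable, this is at least $1-e^{-z}\ge\alpha z$.

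Suppose that there are one or two large variables, and let $q$ be the value of $\tilde E$ on the product of their negations. By (4) or (5), $s\ge z-(1-q)$. We claim that
$$\Lambda\ge\alpha(1-q),\qquad(1-\Lambda)e^{-q}\le1-\alpha.\tag{12}$$
For two large variables, (12) follows from Lemma 3 and $\alpha\ge1/2$. For one large variable of value $y=1-q$, we have $\Lambda=\eta e^y\ge e\eta y\ge\alpha y$ and
$$(1-\Lambda)e^{y-1}=\frac{\Lambda(1-\Lambda)}{e\eta}\le\frac1{4e\eta}=1-\alpha.$$
The first inequality of (12) settles the case $z\le1-q$. For $z\in[1-q,1]$, the concave function $1-(1-\Lambda)e^{1-q-z}$ is at least $\alpha z$ at both ends, and hence throughout.

**Clauses with negations.** It suffices to show that
$$Pr(C_j\text{ is false})\le\eta e^{1-z}.\tag{13}$$
Indeed, $1-\eta e^{1-z}$ is concave, nonnegative at $0$, and equal to $\beta$ at $1$.

Among the variables negated in $C_j$, let $x_1$ have the largest value, and write $y=y_1$. Let $\ell_i$ be the values of the other literals, and put $s=\max\{0,y-1+z\}$. A *certificate* is a family of numbers $u_i\in[0,\ell_i]$ with $\sum u_i\ge s$ such that, in threshold mode,
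$$Pr(C_j\text{ is false})\le f(y)\prod_i(1-u_i).$$
In independent mode a literal of value $\ell$ is true with probability at least $f(\ell)$. So in that mode $C_j$ is false with probability at most $f(y)\prod(1-f(u_i))$. By Lemma 2, a certificate bounds the overall probability by $f(y)e^{-s}\le\eta e^{1-z}$.

Call a literal of $C_j$ *exposed* if it is unnegated and its value exceeds $y$. In threshold mode, $C_j$ can be false only if $\theta\le T(y)$. In that event, $S$ and $A$ agree on all literals of $C_j$ that are not exposed. We take the first of the following cases that applies.

**Case 1** Some literal $L$ is exposed, and $L$ and $\bar x_1$ are not both medium. These two literals are independent under $A$. If $L$ has value $\ell$, then in threshold mode both are false with probability
$$f(y)-T(\ell)y\ell=f(y)-yf(\ell)\le f(y)(1-y).$$
Assigning $y$ to $L$ and $0$ to the other literals gives a certificate.

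In the remaining cases, an exposed literal can exist only if both it and $\bar x_1$ are medium.

**Case 2** The clause has at most two medium literals. If it has at most one, then no literal is exposed and all are independent under $A$. By (4), the numbers $u_i=\ell_i$ form a certificate.

Otherwise let $L,L'$ be the medium literals, where $L'\ne\bar x_1$. Assign $u=\tilde E[(1-L)L']$ to $L'$, and $u_i=\ell_i$ to the rest. By (5), the sum is at least $s$. If no literal is exposed, Lemma 1 shows that this is a certificate.

If a literal is exposed, then it is $L'$, and $L=\bar x_1$. Let $\ell'$ be its value. By Lemma 1 and $u\le y$, in threshold mode we have
$$Pr(1\in S,\ L'\text{ true})\ge\frac{f(\ell')}{\ell'}\min\{y\ell',u\}\ge f(y)u.$$
Hence $L$ and $L'$ are both false with probability at most $f(y)(1-u)$. Given this event, the other literals are false independently with probabilities $1-\ell_i$. Again we have a certificate.

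**Case 3** There are at least three medium literals, and $\bar x_1$ is not medium. No literal is exposed. By Hölder's inequality and Lemma 1, three medium literals are all false under $A$ with probability at most $(2/3)^3$. Assigning $1/3$ to each of them and $0$ to the rest gives a certificate.

**Case 4** The literal $\bar x_1$ and at least two others are medium. Here we estimate directly. Let $M=(y^3+3a_1^2y)^{1/3}$. Then $M\le\frac43\min\{y,\frac12\}$, by (7) when $y\le1/2$ and by Lemma 1 when $y\ge1/2$.

If $\theta\le T(2/3)$, then $S$ and $A$ agree on the three literals. By Hölder's inequality, all three are then false with probability at most $4M/9$. So in threshold mode $C_j$ is false with probability at most
$$T(\tfrac23)\,\frac{4M}9+\left(T(y)-T(\tfrac23)\right)y=f(y)-\frac32\eta e^{2/3}\left(y-\frac{4M}9\right).$$
In independent mode it is false with probability at most $f(y)(1-f(1/3))^2\le0.5525f(y)$. Together these give
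$$\frac1\eta\,Pr(C_j\text{ is false})\le0.821e^y-0.9e^{2/3}\left(y-\frac{16}{27}\min\left\{y,\frac12\right\}\right).$$
The right side is convex on $[1/3,1/2]$ and on $[1/2,2/3]$. At $1/3$, $1/2$ and $2/3$ it is below $0.91$, $0.997$ and $0.96$, respectively. This completes the proof of (13).

**The cardinality constraint.** Step 2 preserves the expectation of (6). By the bounds above, the expected satisfied weight after Step 3 is at least $OPT$. It remains to estimate the loss in Step 4.

The quantity $\sum_ky_k^2$ always lies in $[0,P]$. Conditioning on $x_i$ in Step 2 raises its expectation by $\sum_k\Gamma_{ik}^2/\sigma_i^2\ge4\delta P$. The expected number of conditionings is therefore at most $1/(4\delta)$, and all $d$ are used with probability at most $\delta/4$.

There are at most $3P$ medium variables. If fewer than $d$ conditionings are used, the Cauchy-Schwarz inequality bounds the sum of $|\Gamma_{ik}|$ over medium pairs by $3\sqrt{3\delta}\,P^2$. In any case this sum is at most $9P^2/4$. Since $P>1/\delta$,
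$$E\Bigl(|A|-\sum_iy_i\Bigr)^2\le P+3\sqrt{3\delta}\,P^2+\tfrac9{16}\delta P^2\le7\sqrt\delta\,P^2.$$
In independent mode, given the outcome of Step 2, $|S|$ has mean and variance at most $P$. Thus in both modes $E\max\{0,|S|-P\}\le3\delta^{1/4}P$.

For each satisfied clause, there is at most one element of $S$ whose removal falsifies it. So a deletion at size $k$ loses at most a fraction $1/k$ of the weight, and Step 4 retains at least a fraction $P/|S|$ when $|S|>P$. The final assignment is feasible and $\alpha,\beta\ge1/2$, so its weight is at most $2\,OPT$. Hence the loss is at most $2\,OPT\max\{0,|S|-P\}/P$. Its expectation is at most $6\delta^{1/4}OPT$, and we take $\delta=(\varepsilon/6)^4$. $\square$

## 4 Hardness of approximation

A *projection game* consists of a biregular bipartite graph with sides $U,V$, alphabets $\Sigma,\Omega$, and a map $\pi_{uv}:\Sigma\to\Omega$ on each edge. A labeling gives each $u\in U$ a label in $\Sigma$ and each $v\in V$ a label in $\Omega$. It satisfies $uv$ if $\pi_{uv}$ sends the first label to the second.

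We use the following consequence of the PCP theorem [2] and parallel repetition [15]; see [8] for regularity. For every $\gamma>0$ there are fixed alphabets for which it is NP-hard to distinguish satisfiable games from games in which no labeling satisfies more than a fraction $\gamma$ of the edges.

**Theorem 2** *Fix a rational $\mu\in[0,1]$ and $\varepsilon>0$. Consider instances of total weight $1$ in which every clause has at most one negation and the clauses with a negation have weight $\mu$. It is NP-hard to distinguish the following cases:*

- *some feasible assignment satisfies all clauses;*
- *every feasible assignment satisfies weight at most $R(\mu)+\varepsilon$.*

*Consequently, if $\alpha,\beta\in[0,1]$ and either $\alpha>1-e^{-1}$ or $\beta>\beta^*(\alpha)$, a polynomial time algorithm with guarantee $(\alpha,\beta)$ implies $NP=RP$. A deterministic one implies $\mathrm P=\mathrm{NP}$.*

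*Proof.* Let $k$ be a large constant. Put $H=k^2$ and $r=k^6$, and take a game with $\gamma=k^{-6}$. We will later choose $p\in[0,1]$ and $\mu_0,\mu_1\ge0$ with $\mu_0+\mu_1=1-\mu$.

**Construction.** There is a *label variable* $(\mathbf u,\mathbf a)$ for every $\mathbf u\in U^r$ and $\mathbf a\in\Sigma^r$. There is a *switch variable* $x_{v,B}$ for every $v\in V$ and $B\subseteq\Omega$. Put
$$N=|U|^r,\qquad P=N+|V|2^{|\Omega|}.$$
By taking disjoint copies of the game, we may assume that $P\le(1+1/k)N$.

A *probe at $v$* chooses a uniform position $j\in\{1,\dots,r\}$ and a uniform neighbor $u$ of $v$. It forms a tuple $\mathbf u$ with $u$ in position $j$ and independent uniform vertices elsewhere. It returns $\mathbf u$ and the map $\pi(\mathbf a)=\pi_{uv}(a_j)$. If $v$ is uniform, then so is $\mathbf u$.

For $B\subseteq\Omega$ we define a random disjunction $D(v,B)$. Take $k$ independent probes $(\mathbf u_i,\pi_i)$ at $v$ and a uniform map $\omega:B\to\{1,\dots,k\}$. For each $i$, include all variables $(\mathbf u_i,\mathbf a)$ with $\pi_i(\mathbf a)\in\omega^{-1}(i)$.

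To generate a clause, choose $v$ uniformly and put each element of $\Omega$ into $B$ independently with probability $p$. Then output
$$D(v,\Omega),\qquad x_{v,B}\vee D(v,\Omega\setminus B),\qquad\text{or}\qquad\bar x_{v,B}\vee D(v,B)$$
with probabilities $\mu_0$, $\mu_1$ and $\mu$, respectively. The weight of a clause is its probability. There are polynomially many outcomes, so the instance can be written down deterministically.

**Satisfiable games.** Take a satisfying labeling. For each tuple $\mathbf u$, make true the one label variable that records its labels. Make $x_{v,B}$ true exactly when the label of $v$ lies in $B$. This assignment is feasible. Moreover, $D(v,B)$ is true exactly when the label of $v$ lies in $B$. Hence all clauses are satisfied.

**Games of value at most $\gamma$.** Fix a feasible assignment. At most a fraction $2/H$ of the tuples have more than $H$ true label variables. Make all variables of these tuples false. This affects clauses of total weight at most $2k/H=2/k$.

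Let $n(\mathbf u)\le H$ be the number of true variables remaining at $\mathbf u$. For $o\in\Omega$, let $m_v(o)$ be the expected number of true variables $(\mathbf u,\mathbf a)$ with $\pi(\mathbf a)=o$, over a probe at $v$. Write $m_v(B)=\sum_{o\in B}m_v(o)$ and $\lambda_v=m_v(\Omega)$. We claim that
$$E_v\lambda_v\le1+\frac1k,\qquad \mathrm{Var}_v(\lambda_v)\le\frac1{k^2},\qquad E_v\sum_om_v(o)^2\le\frac1{k^2}.\tag{14}$$

The first inequality follows from $P\le(1+1/k)N$.

For the second, let $g_j(u)$ be the mean of $n(\mathbf u)$ over the tuples with $u_j=u$. The centered functions $g_j(u_j)$ are projections of $n$ onto orthogonal subspaces, so $\sum_j\mathrm{Var}(g_j)\le H^2$. The number $\lambda_v$ is the average of $g_j(u)$ over $j$ and over the neighbors $u$ of $v$. Convexity and biregularity give $\mathrm{Var}_v(\lambda_v)\le H^2/r=k^{-2}$.

For the third, we label the vertices of the game independently at random. Give $v$ the label $o$ with probability $m_v(o)/H$. To label $u$, insert it at a uniform position $j$ of an otherwise uniform tuple $\mathbf u$. Select each true variable $(\mathbf u,\mathbf a)$ with probability $1/H$, these events being disjoint, and use the label $a_j$. With the remaining probability, use arbitrary labels. The expected satisfied fraction is at least $H^{-2}E_v\sum_om_v(o)^2$, and it is at most $\gamma$. This proves (14).

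Now fix $v$ and a set $B'\subseteq\Omega$. Given $\omega$, the probes of $D(v,B')$ are independent. Probe $i$ supplies a true variable with probability at most $s_i=m_v(\omega^{-1}(i))$. Since $0\le e^{-s}-\max\{0,1-s\}\le s^2/2$, the disjunction is false with probability at least $e^{-m_v(B')}-\frac12\sum_is_i^2$. Averaging over $\omega$ gives
$$Pr(D(v,B')\text{ is false})\ge e^{-m_v(B')}-\frac{\lambda_v^2}{2k}-\frac12\sum_om_v(o)^2.\tag{15}$$

For the random set $B$, the sum $m_v(B)$ has mean $p\lambda_v$ and variance at most $\sum_om_v(o)^2$. By (14), $E\max\{0,m_v(B)-p\}\le3/k$. The same bound holds for $\Omega\setminus B$ and $\Omega$, with $1-p$ and $1$ in place of $p$. By (15), given $v$ and $B$, the three disjunctions are false with probabilities at least
$$e^{-1}-\zeta,\qquad e^{-(1-p)}-\zeta,\qquad e^{-p}-\zeta,$$
where $\zeta=\zeta(v,B)\ge0$ has expectation $O(1/k)$.

The truth value of $x_{v,B}$ is determined by $v$ and $B$. Whichever it is, a clause of the second or third kind must be satisfied through its disjunction. The unsatisfied weight is therefore at least
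$$\frac{\mu_0}e+\min\{\mu_1e^{p-1},\ \mu e^{-p}\}-O(1/k).\tag{16}$$

**Choice of parameters.**

- If $\mu\le4/(4+e)$, take $p=\ln2$ and $\mu_1=e\mu/4$. The main term of (16) is $(1-\mu)/e+\mu/4$.
- If $4/(4+e)\le\mu\le e/(1+e)$, take $\mu_0=0$ and $e^{2p-1}=\mu/(1-\mu)$. The main term is $\sqrt{\mu(1-\mu)/e}$.
- If $\mu\ge e/(1+e)$, take $\mu_0=0$ and $p=1$. The main term is $1-\mu$.

In each case it equals $1-R(\mu)$. Rational approximations to the parameters and a large enough $k$ give the first assertion.

Finally, $\beta^*$ is concave and decreasing. Hence a point $(\alpha,\beta)$ outside the region below the curve satisfies $(1-\mu)\alpha+\mu\beta>R(\mu)+2\varepsilon$ for some rational $\mu$ and some $\varepsilon>0$. On satisfiable instances, an algorithm with this guarantee exceeds $R(\mu)+\varepsilon$ with probability at least $\varepsilon$. On the other instances it never does. $\square$

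## 5 Discussion

The endpoint $(1-e^{-1},3/4)$ needs only the linear relaxation of [16], that is, the linear constraints in (3) and (4), with objective (6). Make $x_i$ true independently with probability $1-e^{-y_i}$. This is the Poisson version of the sampling with replacement used there. A literal of value $\ell$ is then false with probability at most $e^{-\ell}$. A clause containing $\bar x_1$ is false with probability at most
$$(1-e^{-y_1})\,e^{-y_1}\,e^{1-z}\le\tfrac14e^{1-z}.$$
Together with Step 4 and enumeration for small $P$, this reaches the endpoint within a factor $1-\varepsilon$. By Theorem 2, the constant $3/4$ cannot be improved without a loss on the positive clauses, unless $NP=RP$.

The same relaxation cannot reach the whole curve. Take $k$ variables $x_i$ and $2k^3$ auxiliary variables, and let $P=k^2+k$. Spread weight uniformly within three families:

- weight $1$ over the clauses $x_i\vee x_j$ with $i\ne j$;
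- weight $1$ over the clauses $\bar x_i\vee x_j$ with $i\ne j$;
- weight $\sqrt e$ over the clauses consisting of one $\bar x_i$ and $k$ auxiliary variables.

Giving value $1/2$ to each $x_i$ and $1/(2k)$ to each auxiliary variable satisfies every clause fractionally. A feasible assignment that makes a fraction $\varphi$ of the $x_i$ true has weight at most
$$(2\varphi-\varphi^2)+(1-\varphi+\varphi^2)+\sqrt e\,(1-\varphi/\sqrt e)+o(1)=1+\sqrt e+o(1).$$
So any guarantee proved against this relaxation has $\beta\le1-\alpha/(1+\sqrt e)$. This is less than $\beta^*(\alpha)$ for $0<\alpha\le0.57$.

Our hard instances use at most one negation per clause. We do not know the thresholds when clauses with two or more negations receive their own coefficients.
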